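\documentclass[12pt]{extarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Ts}[1]{T^{\mathrm{same}}_{#1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sharp Stability for the Brownian-Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
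\maketitle

\begin{abstract}
Boudabra showed that, for $p\ge1$, the optimal transport cost $\Lambda_p$
between Brownian exit pairs is a distance on simply connected domains which
metrizes $p$-Brownian convergence. We strengthen this theorem in two ways.
In the first part we prove, for all $p>0$ and without simple connectivity,
that $p$-Brownian convergence is determined by the exit positions alone and
always takes place along a single Brownian path. For simply connected domains
it is $\HH^p$ convergence of the Riemann maps, and the completion of the metric
space has one extra point. In the second part we find the critical exponent
$\alpha$ for which $\Lambda_p^{\alpha}$ controls the same-path cost. For
$p>\frac12$ it equals $t/(p+t)$, where $t$ solves $B(-t)=1-t+t/p$ and $B$ is the
universal integral means spectrum. For $p=1$ it equals $\frac23$, and this
statement is equivalent to the recently proved conjecture of Brennan.
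\end{abstract}

\tableofcontents

\section{Preliminaries}

Boudabra, Becher and Haggui \cite{BBH} proposed to compare planar domains
through the place and the time at which Brownian motion leaves them, and
Boudabra \cite{Bou} then developed this idea with the tools of optimal
transport. We start from their definitions. Let $(Z_t)_{t\ge0}$ be a standard
planar Brownian motion issued from $0$, and let $\tau_U$ be its exit time from a
domain $U\ni0$. We write $\mu_U$ for the law of the exit pair
$(Z_{\tau_U},\tau_U)$ and $\omega_U$ for the law of $Z_{\tau_U}$, which is
harmonic measure.

\begin{defn}
Let $p>0$. Domains $U_n$ converge to $U$ in the \textbf{$p$-Brownian sense} if
some probability space carries pairs $(\xi_n,\theta_n)\sim\mu_{U_n}$ and
$(\xi,\theta)\sim\mu_U$ with
$\E(|\xi_n-\xi|^p+|\theta_n-\theta|^{p/2})\to0$.
\end{defn}

For two domains with almost surely finite exit times we consider three costs:
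\begin{align*}
W_p(U,V)^p&=\inf\big\{\E|\xi-\xi'|^p:\ \xi\sim\omega_U,\ \xi'\sim\omega_V\big\},\\
\Lambda_p(U,V)^p&=\inf\big\{\E\big(|\xi-\xi'|^p+|\theta-\theta'|^{p/2}\big):\
(\xi,\theta)\sim\mu_U,\ (\xi',\theta')\sim\mu_V\big\},\\
\Ts{p}(U,V)^p&=\E\big(|Z_{\tau_U}-Z_{\tau_V}|^p+|\tau_U-\tau_V|^{p/2}\big).
\end{align*}
The first ignores time, the second is the Brownian-Wasserstein distance of
\cite{Bou}, and the third is the same-path cost. Evidently
\begin{equation}
W_p\le\Lambda_p\le\Ts{p}.\label{eq:chain}
\end{equation}
Let $\cD_p$ be the set of domains $U\ni0$ with $\E(\tau_U^{p/2})<\infty$, and let
$\cS$ be the set of simply connected domains $U\ne\CC$ containing $0$. Put
\[
\cS_p=\cS\cap\cD_p,\qquad
\cS(r,R)=\{U\in\cS:\ D(0,r)\subset U\subset D(0,R)\}.
\]
The result that we improve is the following one.

\begin{thm}[{\cite[Theorem 9]{Bou}}]\label{thm:source}
For $p\ge1$, the cost $\Lambda_p$ is a distance on $\cS_p$, and its convergent
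sequences are those that converge in the $p$-Brownian sense.
\end{thm}

This theorem does not say which sequences of domains converge. Its separation
statement is also qualitative: $\Lambda_p(U,V)=0$ forces $U=V$, but no
conclusion is drawn when $\Lambda_p(U,V)$ is merely small. We address both
points by reversing the chain \eqref{eq:chain}. Theorems \ref{thm:general} and
\ref{thm:conformal} do so for convergence, and they contain Theorem
\ref{thm:source}. Our main result, Theorem \ref{thm:main}, does so with the
sharp rate. It identifies a number $q_p$ such that
\[
\Ts{q}\le C\,W_p\qquad\text{and}\qquad\Ts{p}\le C\,W_p^{q/p}
\]
hold on each class $\cS(r,R)$ when $q<q_p$, whereas for $q>q_p$ both fail on
some such class, even with $\Lambda_p$ in place of $W_p$.

Let us describe the closest earlier work. For $p\ge1$, convergence of Riemann
maps in the Hardy space $\HH^p$ is known to imply $p$-Brownian convergence
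(\cite[Theorem 3]{BBH}, \cite[Theorem 10]{Bou}). Comment 2 of \cite{BBH} asks
under which assumptions the convergence holds along the same path, and
\cite[Proposition 5]{Bou} treats increasing sequences. Binder, Rojas and
Yampolsky \cite{BRY} proved that Carath\'eodory convergence of simply connected
domains is equivalent to weak convergence of harmonic measures, with an
extension to uniformly regular domains. Convergence of stopping times was linked
to $\Gamma$-convergence of Dirichlet problems in \cite{BDM}. We know of no
earlier determination of the rate at which a transport distance controls the
same-path cost.

We now list the classical facts that we use. Define the \emph{overshoot}
\[
\Theta=\Theta(U,V)=\sup\big\{|Z_s-Z_{\tau_U\wedge\tau_V}|:\
\tau_U\wedge\tau_V\le s\le\tau_U\vee\tau_V\big\}.
\]
The Burkholder-Davis-Gundy inequalities \cite[Chapter IV]{RY} give, for every
$p>0$ and with constants depending only on $p$,
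\begin{equation}
\Ts{p}(U,V)^p\asymp\E(\Theta^p),\qquad
\E(\tau_U^{p/2})\asymp\E\Big(\sup_{s\le\tau_U}|Z_s|^p\Big).\label{eq:bdg}
\end{equation}

For $V\in\cS$, let $f_V:\DD\to V$ be the Riemann map with $f_V(0)=0$ and
$f_V'(0)>0$. Its boundary function has law $\omega_V$ under normalized
arclength, and $V\in\cS_p$ exactly when $f_V\in\HH^p$ \cite{Bur}. Set
$d_V(z)=\dist(z,\partial V)$. Beurling's estimate \cite[Chapter III]{GM} says
that, with an absolute constant,
\begin{equation}
\PP_z\Big(\sup_{u\le\tau_V}|Z_u-z|\ge s\Big)\le C\,(d_V(z)/s)^{1/2},
\qquad z\in V,\ s>0.\label{eq:beurling}
\end{equation}
In particular $\cS_p=\cS$ for $p<\frac12$. The Green function $G_V(z,w)$ has the
singularity $-\log|z-w|$ and is extended by zero outside $V$. It is then
continuous and subharmonic in $w\in\CC\setminus\{z\}$. Under $\PP_z$, the mean
occupation measure of $Z$ before $\tau_V$ is $\frac1\pi G_V(z,w)\,dA(w)$, where
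$dA$ is area.

Let $\cU$ be the compact class of univalent maps on $\DD$ with $f(0)=0$ and
$f'(0)=1$. Koebe's theorems \cite[Chapter 1]{Pom} state that, for $f\in\cU$,
\begin{equation}
\begin{gathered}
\frac{|z|}{(1+|z|)^2}\le|f(z)|\le\frac{|z|}{(1-|z|)^2},\qquad
|f'(z)|\ge\frac{1-|z|}{8},\\
\Big|\frac{f''(z)}{f'(z)}\Big|\le\frac{6}{1-|z|^2},\qquad
\frac14\le\frac{d_{f(\DD)}(f(z))}{(1-|z|^2)|f'(z)|}\le1.
\end{gathered}\label{eq:koebe}
\end{equation}
The usual square root device turns such a map into a bounded one. Since
$f(\DD)$ is simply connected and does not contain $\overline\DD$, the map $f$
omits a value of each modulus at least $1$. For an omitted value $a$ with
$1\le|a|\le2$, put
\[
f^{[a]}=\frac{1}{1+\sqrt{1-f/a}},
\]
where the root equals $1$ at the origin. The root is univalent and covers
$D(1,\frac1{16})$, so it omits $D(-1,\frac1{16})$. Hence $f^{[a]}$ is univalent
and
\begin{equation}
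|f^{[a]}|\le16,\qquad|(f^{[a]})'(0)|\ge\tfrac1{16},\qquad
|(f^{[a]})'|\le128\,|f'|\,|f-a|^{-1/2}.\label{eq:root}
\end{equation}

\begin{defn}
For $t\ge0$ and $f$ univalent in $\DD$, let
$I_t(f,s)=\int_0^{2\pi}|f'(se^{i\theta})|^{-t}\,d\theta$, and set
\[
b(t)=\sup_f\ \limsup_{s\uparrow1}\frac{\log I_t(f,s)}{\log\frac1{1-s}},
\]
the supremum being over bounded univalent maps. Thus $b(t)=B(-t)$, where $B$ is
the \textbf{universal integral means spectrum} \cite{Mak,Pom}.
\end{defn}

By H\"older's inequality $b$ is convex. The map $z-z^2/2$ and \eqref{eq:koebe}
show that
\begin{equation}
\max(0,t-1)\le b(t)\le t.\label{eq:trivial}
\end{equation}
Brennan's conjecture \cite{Bre,CM} amounts to $b(2)=1$. It was proved in the
recent preprint \cite{OAI}, and Binder, Ivrii, Prause and Smirnov \cite{BIPS}
obtained a bound on the whole interval $[0,2]$.

\begin{thm}[\cite{OAI,BIPS}]\label{thm:brennan}
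One has $b(2)=1$, and $b(t)\le t^2/4$ for $0\le t\le2$.
\end{thm}

Theorem \ref{thm:brennan} is used only in Corollary \ref{cor:values}, to
evaluate our exponent. Throughout, $c$ and $C$ are positive constants that may
change from line to line. Unless we say otherwise, they depend only on the
exponents involved. Four technical statements carry the mark $\dagger$ and are
proved in Section \ref{sec:proofs}.

\section{Some characterizations of the $p$-Brownian convergence}

We begin with arbitrary domains, on which no regularity is imposed. The next
theorem answers the question in \cite[Comment 2]{BBH}: same-path convergence
requires no geometric assumption.

\begin{thm}\label{thm:general}
Let $p>0$ and $U_n,U\in\cD_p$. The following are equivalent.
\begin{enumerate}
\item[(i)] $U_n\to U$ in the $p$-Brownian sense.
\item[(ii)] $\Lambda_p(U_n,U)\to0$.
\item[(iii)] $W_p(U_n,U)\to0$.
\item[(iv)] $\Ts{p}(U_n,U)\to0$.
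\end{enumerate}
Each of the three costs vanishes at a pair $U,V\in\cD_p$ exactly when $U$ and $V$
differ by a polar set. Moreover, $\Lambda_p^{\min(1,p)}$ is a distance on $\cD_p$
modulo polar sets, and a distance on $\cS_p$.
\end{thm}

\begin{proof}
The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii)$\Rightarrow$(iii) are
immediate. Assume (iii), and write $\tau_n=\tau_{U_n}$, $\tau=\tau_U$. Then
$Z_{\tau_n}\to Z_\tau$ in law, and the variables $|Z_{\tau_n}|^p$ are uniformly
integrable.

Let $M_n=\sup_{s\le\tau_n}|Z_s|$ and $M=\sup_{s\le\tau}|Z_s|$. These lie in $L^p$
by \eqref{eq:bdg}. Since $|z|^{p/2}$ is subharmonic, for each $K\ge0$ the
process $(|Z_{s\wedge\tau_n}|^{p/2}-K)_+$ is a submartingale dominated in $L^2$.
Doob's inequality gives
\begin{equation}
\E\big((M_n^{p/2}-K)_+^2\big)\le4\,\E\big((|Z_{\tau_n}|^{p/2}-K)_+^2\big).
\label{eq:doob}
\end{equation}
Hence the $M_n^p$ are uniformly integrable.

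Next we show that $\tau_n$ cannot be much smaller than $\tau$. Fix
$\varepsilon>0$. On $\{\tau\ge\varepsilon\}$ the variable
$m=\min_{s\le\tau-\varepsilon}\dist(Z_s,U^c)$ is positive, and for every
$\delta>0$
\[
\PP(\tau_n\le\tau-\varepsilon)\le\PP(\tau\ge\varepsilon,\ m\le\delta)
+\PP\big(\dist(Z_{\tau_n},U^c)>\delta\big).
\]
The last term tends to $0$, by convergence in law and because $Z_\tau\in U^c$.
Letting $\delta\downarrow0$, we see that $\tau\wedge\tau_n\to\tau$ in
probability.

For the opposite direction we use a strictly subharmonic function. Let
$\psi(z)=(1+|z|^2)^{p/2}$, so that
\[
\Delta\psi(z)=(2p+p^2|z|^2)(1+|z|^2)^{p/2-2}>0.
\]
The process $L_s=\frac12\int_0^s\Delta\psi(Z_u)\,du$ is continuous and strictly
increasing. It\^o's formula, localization and $M_n,M\in L^p$ give the two
equalities in
\[
\E(L_{\tau_n})=\E\psi(Z_{\tau_n})-1\longrightarrow\E\psi(Z_\tau)-1=\E(L_\tau),
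\]
and the limit holds by uniform integrability. By dominated convergence,
\[
\E|L_{\tau_n}-L_\tau|=\E(L_{\tau_n})-\E(L_\tau)
+2\,\E(L_\tau-L_{\tau\wedge\tau_n})\longrightarrow0.
\]
As $L$ is strictly increasing, $\tau_n\to\tau$ in probability. Therefore
$\Theta(U_n,U)\to0$ in probability. Since $\Theta(U_n,U)\le2\max(M_n,M)$, the
convergence holds in $L^p$, and \eqref{eq:bdg} gives (iv).

If $W_p(U,V)=0$, a constant sequence shows that $\tau_U=\tau_V$ almost surely.
The probability under $\PP_z$ of visiting $U\setminus V$ during $(0,\tau_U)$ is a
nonnegative superharmonic function of $z\in U$ which vanishes at $0$. It
therefore vanishes identically, and $U\setminus V$ is polar. So is
$V\setminus U$. Conversely, a polar set is almost surely never visited, so
domains that differ by one have $\Ts{p}=0$. If $V\in\cS$, then $V^c$ is nonpolar
in every neighborhood of each of its points, so $U\setminus V$ is polar only if
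it is empty.

Finally, $\Lambda_p^{\min(1,p)}$ obeys the triangle inequality because it is a
Wasserstein distance between the laws $\mu_U$ \cite{Vil}. Its order is
$\max(1,p)$, and the ground metric is $(|z-w|^p+|t-s|^{p/2})^{1/\max(1,p)}$.
\end{proof}

For simply connected domains, the convergence can be read on the Riemann maps.
We need a compactness property of boundary values.

\begin{lem}\label{lem:measure}
$\dagger$ Let $f_n$ be univalent in $\DD$ with $f_n(0)=0$. If $f_n\to g$ locally
uniformly, then the boundary functions of $f_n$ converge in measure to that of
$g$.
\end{lem}

Recall that $U_n\to U$ in the sense of Carath\'eodory, with respect to $0$, if
and only if $f_{U_n}\to f_U$ locally uniformly. The following result may be
viewed as a space-time and $L^p$ version of \cite[Theorem 2.3]{BRY}.

\begin{thm}\label{thm:conformal}
Let $p>0$ and $U_n,U\in\cS_p$. Then (i)--(iv) are also equivalent to each of the
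following.
\begin{enumerate}
\item[(v)] $f_{U_n}\to f_U$ in $\HH^p$.
\item[(vi)] $U_n\to U$ in the sense of Carath\'eodory, and
$\E|Z_{\tau_{U_n}}|^p\to\E|Z_{\tau_U}|^p$.
\end{enumerate}
For $p<\frac12$ the moment condition in (vi) can be omitted. The completion of
$(\cS_p,\Lambda_p^{\min(1,p)})$ has exactly one additional point, the limit of
the discs $D(0,\frac1n)$.
\end{thm}

\begin{proof}
Write $f_n=f_{U_n}$. Condition (v) implies (vi), and it implies (iii) because
$W_p(U_n,U)\le\|f_n-f_U\|_{\HH^p}$. Convergence in measure together with
convergence of the $p$-th moments gives convergence in $L^p$. So (vi) implies
(v), by Lemma \ref{lem:measure}. If $p<p'<\frac12$, then \eqref{eq:beurling}
gives $\|f_n\|_{\HH^{p'}}\le Cd_{U_n}(0)\le Cf_n'(0)$. In that case
Carath\'eodory convergence makes $|f_n|^p$ uniformly integrable on the circle,
and (v) follows without the moment condition.

Now suppose that $(U_n)$ is Cauchy for $W_p$. Then $|f_n|^p$ is uniformly
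integrable on the circle, and in particular $(f_n)$ is a normal family. By Lemma
\ref{lem:measure} and Vitali's theorem, every subsequence has a further
subsequence that converges in $\HH^p$ to some $g$. By Hurwitz's theorem, either
$g=0$ or $g=f_V$ with $V\in\cS_p$.

Under (iii), the boundary function of $g$ has law $\omega_U$. Thus $g=f_V$ with
$W_p(U,V)=0$, and $V=U$ by Theorem \ref{thm:general}. This proves (v).

If $(U_n)$ is Cauchy for $\Lambda_p$, the same alternative applies. When $g=f_V$,
a subsequence converges to $V$, hence so does the whole sequence. When $g=0$,
\eqref{eq:bdg} and \eqref{eq:doob} with $K=0$ give, along a subsequence,
\[
\E\big(|Z_{\tau_{U_n}}|^p+\tau_{U_n}^{p/2}\big)\le C\|f_n\|_{\HH^p}^p\to0.
\]
Then $\mu_{U_n}$ tends to the Dirac mass at $(0,0)$ in the Wasserstein distance.
This mass is the limit of $\mu_{D(0,1/n)}$ and is not the exit law of a domain.
\end{proof}

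\section{A sharp stability theorem}\label{sec:main}

We turn to estimates. Under any coupling of $\omega_U$ and $\omega_V$, the
second point lies on $\partial V$. Hence
\begin{equation}
\int d_V^p\,d\omega_U\le W_p(U,V)^p.\label{eq:distance}
\end{equation}
So a path that leaves $U$ first is usually close to $\partial V$ at that moment,
and we must estimate how far it travels afterwards. For small exponents
Beurling's estimate is enough. It is used in a similar way, for a qualitative
purpose, in \cite{BRY}.

\begin{prop}\label{prop:small}
If $0<p<\frac12$, then $W_p\le\Lambda_p\le\Ts{p}\le CW_p$ on all of $\cS$.
\end{prop}

\begin{proof}
Integrating \eqref{eq:beurling} gives
$\E_z(\sup_{s\le\tau_V}|Z_s-z|^p)\le Cd_V(z)^p$. By the strong Markov property at
$\tau_U$, we get $\E(\Theta^p;\tau_U<\tau_V)\le C\int d_V^p\,d\omega_U$. Exchange
$U$ and $V$, and use \eqref{eq:distance} and \eqref{eq:bdg}.
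\end{proof}

Beurling's estimate is attained near the tip of a slit, and it cannot control
moments of order above $\frac12$. However, a Brownian path has little chance of
coming near such a tip. The true threshold balances these two effects.

\begin{defn}
For $p>0$, let $\Psi_p(t)=b(t)+t-1-t/p$ and
$t_p=\sup\{t\ge0:\Psi_p(t)<0\}$. The \textbf{critical exponent} $q_p$ is given by
\[
\frac1{q_p}=\frac1p+\frac1{t_p}.
\]
\end{defn}

The function $\Psi_p$ is convex and continuous, and $\Psi_p(0)=-1$. If
$p\le\frac12$, then \eqref{eq:trivial} gives $\Psi_p\le-1$, so $t_p=\infty$ and
$q_p=p$. If $p>\frac12$, then $\Psi_p(t)\to\infty$. In this case $t_p$ is the only
positive solution of
\[
B(-t)=1-t+\frac tp,
\]
and $\Psi_p$ is negative before $t_p$ and positive after it.

\begin{thm}[Sharp stability]\label{thm:main}
Let $p>0$.
\begin{enumerate}
\item[(a)] Let $0<q<q_p$. There is $C=C(p,q)$ such that, for all $\rho>0$ and all
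$U,V\in\cS$ containing $D(0,\rho)$,
\begin{equation}
\PP\big(\Theta(U,V)>\rho\big)\le C\Big(\frac{W_p(U,V)}{\rho}\Big)^{q}.
\label{eq:tail}
\end{equation}
Moreover, for all $U,V\in\cS(r,R)$,
\begin{equation}
\Ts{q}(U,V)\le C\,\frac Rr\,W_p(U,V),\qquad
\Ts{p}(U,V)\le CR\Big(\frac{W_p(U,V)}{r}\Big)^{q/p}.\label{eq:holder}
\end{equation}
A fortiori, these bounds hold with $\Lambda_p$ in place of $W_p$.
\item[(b)] Let $q>q_p$. There are $0<r<R$ and domains $U_n\ne V_n$ in $\cS(r,R)$
such that $\Lambda_p(U_n,V_n)\to0$ and
\[
\frac{\Ts{q}(U_n,V_n)}{\Lambda_p(U_n,V_n)}\to\infty,\qquad
\frac{\Ts{p}(U_n,V_n)}{\Lambda_p(U_n,V_n)^{q/p}}\to\infty.
\]
If $p>\frac12$, we can even arrange that
$\PP(\Theta(U_n,V_n)>r)/\Lambda_p(U_n,V_n)^q\to\infty$.
\end{enumerate}
\end{thm}

Note that \eqref{eq:tail} covers unbounded domains. We prove part (a) in this
section and part (b) in the next.

The spectrum is defined one bounded map at a time, while we need a bound that is
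uniform over $\cU$. Statements of this kind belong to the theory of the
universal spectrum. In particular, Makarov \cite{Mak} showed that bounded and
unbounded maps have the same spectrum at negative exponents. We supply a direct
proof of the form that we use.

\begin{lem}\label{lem:uniform}
$\dagger$ Let $t>0$ and $\beta>b(t)$. Then $I_t(f,s)\le C(1-s)^{-\beta}$ for all
$f\in\cU$ and $0\le s<1$.
\end{lem}

In the next two statements we fix exponents satisfying
\begin{equation}
t>0,\qquad\kappa>b(t)+t+1,\label{eq:kappa}
\end{equation}
and we write $d=d_V$ and $G=G_V$. The first statement localizes Lemma
\ref{lem:uniform} to a disc, in which $V$ may have infinitely many components.
To handle them all at once we use a doubling argument that goes back to Domar
\cite{Dom}.

\begin{lem}\label{lem:local}
Let $V\in\cS$, $a\in\CC$ and $\rho>0$. For $z\in V\cap D(a,4\rho)$, let $u_a(z)$ be
the probability that Brownian motion from $z$ reaches $\partial D(a,4\rho)$
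before time $\tau_V$. Then
\[
\int_{V\cap D(a,2\rho)}u_a^{\kappa}\,d^{-t-2}\,dA\le C\rho^{-t}.
\]
\end{lem}

\begin{proof}
By scaling, assume $\rho=1$. Fix a compact set $K\subset V\cap D(a,2)$ and put
\[
J(w)=\int_KG(z,w)^\kappa\,d(z)^{-t-2}\,dA(z).
\]
As $\kappa>1$, the function $J$ is continuous and subharmonic off $K$. It
vanishes outside $V$.

Let $w\in V$, and let $f$ map $\DD$ conformally onto $V$ with $f(0)=w$. Choose
$\beta$ with $b(t)<\beta<\kappa-t-1$. A change of variables, \eqref{eq:koebe} and
Lemma \ref{lem:uniform} give
\begin{equation}
J(w)\le C\int_0^1\Big(\log\frac1s\Big)^{\kappa}(1-s)^{-t-2}I_t(f,s)\,s\,ds
\le C|f'(0)|^{-t}\le C_1d(w)^{-t}.\label{eq:J}
\end{equation}

We claim that $J(w)\le C$ whenever $|w-a|\ge3$. By \eqref{eq:beurling} there is an
absolute constant $\lambda$ such that Brownian motion from $w\in V$ reaches
$\partial D(w,\lambda d(w))$ before $\tau_V$ with probability at most $\frac12$. If
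$\overline D(w,\lambda d(w))$ misses $K$, subharmonicity yields a point $w'$ on
this circle with $J(w')\ge2J(w)$. Suppose that $|w_0-a|\ge3$ and that $J(w_0)$ is
so large that
\[
\lambda\sum_{j\ge0}\Big(\frac{C_1}{2^jJ(w_0)}\Big)^{1/t}\le\frac12.
\]
By \eqref{eq:J}, the doubling step can then be repeated indefinitely inside
$\overline D(w_0,\frac12)$. It produces points $w_j$ in that disc with
$J(w_j)\ge2^jJ(w_0)$. This contradicts the continuity of $J$ and proves the claim.

Let $\chi\ge0$ be a smooth cutoff equal to $0$ on $D(a,3)$ and to $1$ outside
$D(a,4)$, with $|\Delta\chi|\le C$. Put $\mathcal A=\{3\le|w-a|\le4\}$, and let
$\sigma$ be the exit time from $V\cap D(a,4)$. For $z\in K$, Dynkin's formula
gives
\[
u_a(z)\le\E_z\chi(Z_\sigma)=\tfrac12\,\E_z\int_0^\sigma\Delta\chi(Z_s)\,ds
\le C\int_{\mathcal A}G(z,w)\,dA(w).
\]
By Jensen's inequality and the claim,
$\int_Ku_a^\kappa d^{-t-2}\,dA\le C\int_{\mathcal A}J\,dA\le C$. Now let $K$
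increase to $V\cap D(a,2)$.
\end{proof}

The second statement limits how often a path can be stopped at a point that is
close to the boundary and from which escape is easy. It holds for every stopping
rule.

\begin{prop}\label{prop:stopping}
Let $V\in\cS$ contain $D(0,10\rho)$, and let $\sigma$ be a stopping time. Put
\[
\nu(\cdot)=\PP(\sigma<\tau_V,\ Z_\sigma\in\cdot),\qquad
e(x)=\PP_x\Big(\sup_{s\le\tau_V}|Z_s-x|>10\rho\Big).
\]
Then
\[
\int_{\{d<\rho/2\}}e^{\kappa-1}\,(\rho/d)^{t}\,d\nu\le C.
\]
\end{prop}

\begin{proof}
Let $g=G(0,\cdot)$, and let $\mathcal N$ be a maximal $\rho$-separated subset of
$\partial V$. For $a\in\mathcal N$, let $m_a$ be the maximum of $g$ on
$\overline D(a,4\rho)$. Since $|a|\ge10\rho$, the maximum principle gives
\begin{equation}
g\le m_au_a\quad\text{on }V\cap D(a,4\rho).\label{eq:gu}
\end{equation}

We first recall why $m_a$ is controlled by harmonic measure. Let $g_a(s)$ be the
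mean of $g$ over $\partial D(a,s)$. Away from $0$, the function $g$ is
subharmonic with $\Delta g=2\pi\omega_V$. The Poisson integral and Jensen's
formula give, for $0<\varepsilon<1$,
\[
\tfrac13m_a\le g_a(8\rho)\le g_a(\varepsilon\rho)
+\log(8/\varepsilon)\,\omega_V(D(a,8\rho)).
\]
By \eqref{eq:gu} and \eqref{eq:beurling},
$g_a(\varepsilon\rho)\le C\sqrt\varepsilon\,m_a$. A small absolute $\varepsilon$
therefore gives $m_a\le C\omega_V(D(a,8\rho))$. These discs have bounded overlap,
so
\begin{equation}
\sum_{a\in\mathcal N}m_a\le C.\label{eq:sum}
\end{equation}

For $z\in V$, the function $G(\cdot,z)$ is nonnegative and superharmonic in $V$,
and it is at least $\log2$ on $D(z,d(z)/2)$. Optional stopping yields
\begin{equation}
\nu\big(D(z,d(z)/2)\big)\le g(z)/\log2.\label{eq:nu}
\end{equation}

The sets $X_a=\{x\in V:\ d(x)<\rho/2,\ |x-a|<3\rho/2\}$, $a\in\mathcal N$, cover
$V\cap\{d<\rho/2\}$. If $x\in X_a$, then $D(x,d(x))\subset V\cap D(a,2\rho)$. For
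$z\in D(x,d(x)/4)$ we have $d(z)\asymp d(x)$ and $|x-z|<d(z)/2$, and Harnack's
inequality gives $u_a(x)\le Cu_a(z)$. Also $e(x)\le u_a(x)$. Hence
\[
e(x)^{\kappa-1}d(x)^{-t}\le C\int_{V\cap D(a,2\rho)}
\mathbf 1_{\{|x-z|<d(z)/2\}}\,u_a(z)^{\kappa-1}d(z)^{-t-2}\,dA(z).
\]
Integrate over $X_a$ against $\nu$. By \eqref{eq:nu}, \eqref{eq:gu} and Lemma
\ref{lem:local},
\[
\int_{X_a}e^{\kappa-1}d^{-t}\,d\nu
\le C\int_{V\cap D(a,2\rho)}g\,u_a^{\kappa-1}d^{-t-2}\,dA\le Cm_a\rho^{-t}.
\]
Summing over $a$ and using \eqref{eq:sum} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Write $W=W_p(U,V)$, which we may assume finite. Define $t$ by
$\frac1q=\frac1p+\frac1t$. Then $0<t<t_p$, so $\Psi_p(t)<0$. This says precisely
that $\kappa=2+t/p$ satisfies \eqref{eq:kappa}.

Suppose that $U$ and $V$ contain $D(0,10\rho)$, and take $\sigma=\tau_U$ in
Proposition \ref{prop:stopping}. By the strong Markov property and
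\eqref{eq:distance},
\[
\PP(\Theta>10\rho,\ \tau_U<\tau_V)=\int e\,d\nu,\qquad\int d^p\,d\nu\le W^p.
\]
Since $\kappa-1=(p+t)/p$, we have the factorization
\[
e=\big(e^{\kappa-1}(\rho/d)^t\big)^{\frac p{p+t}}\,
\big((d/\rho)^p\big)^{\frac t{p+t}}.
\]
H\"older's inequality and Proposition \ref{prop:stopping} now give
\[
\int_{\{d<\rho/2\}}e\,d\nu\le C(W/\rho)^{pt/(p+t)}=C(W/\rho)^q.
\]
The remaining mass satisfies
$\nu(d\ge\rho/2)\le\min(1,(2W/\rho)^p)\le(2W/\rho)^q$. Exchanging $U$ and $V$ and
renaming $10\rho$ as $\rho$, we obtain \eqref{eq:tail}.

Let $U,V\in\cS(r,R)$ be distinct, and choose $q<q'<q_p$. Applying \eqref{eq:tail}
with exponent $q'$ at every $\rho\le r$, we find
\[
\E\big((\Theta\wedge r)^q\big)\le W^q+C\int_W^\infty\rho^{q-1}(W/\rho)^{q'}\,d\rho
\le CW^q.
\]
Since $\Theta\le2R$, we have $\Theta\le\frac{2R}r(\Theta\wedge r)$ and
$\Theta^p\le(2R)^{p-q}\Theta^q$. Both bounds in \eqref{eq:holder} follow from
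\eqref{eq:bdg}.
\end{proof}

\section{Dented domains and explicit exponents}\label{sec:dents}

For part (b) we need two domains whose exit laws are very close, although a
single path leaves them at distant points fairly often. We press small dents
into a domain at places where its Riemann map has a small derivative. The dents
are generated by poles of high order, so that their effect on the exit law
decays quickly with the distance.

Let $f\in\cU$ satisfy $|f|<R$. Let $n\ge4$, $h=1/n$ and $F(z)=f((1-h)z)$. The map
$F$ is univalent in $D(0,1+h)$. For $z,z'\in\overline D(0,1+h/2)$ we have
\begin{equation}
|F''(z)|\le\frac Ch|F'(z)|,\qquad
|F'(z)|\le C\Big(1+\frac{|z-z'|}h\Big)^6|F'(z')|.\label{eq:distortion}
\end{equation}
Indeed, the points $(1-h)z$ and $(1-h)z'$ have modulus at most $1-h/2$. Their
distance $\varrho$ in the metric $|dw|/(1-|w|^2)$ thus satisfies
$\sinh\varrho\le2|z-z'|/h$. The bound on $f''/f'$ in \eqref{eq:koebe} gives the
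first inequality, and shows that the ratio of the two derivatives is at most
$e^{6\varrho}$.

Choose distinct $n$-th roots of unity $\zeta_1,\dots,\zeta_N$, with $N\ge1$, and put
\[
k_j(z)=\frac h{1+h-\overline{\zeta_j}z},\qquad\Sigma_m=\sum_{j=1}^N|k_j|^m.
\]
On $\overline\DD$,
\begin{equation}
\frac h{h+|z-\zeta_j|}\le|k_j(z)|\le
\min\Big(\frac h{h+1-|z|},\frac h{|z-\zeta_j|}\Big)\le1.\label{eq:k}
\end{equation}
Two roots that are $l$ steps apart, $1\le l\le n/2$, are at distance at least
$4lh$. So a root that is $l$ steps from the root nearest to $z$ is at distance at
least $2lh$ from $z$. It follows that, on $\overline\DD$ and for $m\ge2$,
\[
\Sigma_m\le1+2\sum_{l\ge1}(2l)^{-2}<2.
\]
With $\eta=10^{-3}$, define
\[
\phi(z)=z\Big(1-\eta h\sum_{j=1}^Nk_j(z)^{20}\Big).
\]
Since $k_j'=\overline{\zeta_j}k_j^2/h$, we have on $\overline\DD$
\begin{equation}
|\phi(z)-z|\le\eta h\Sigma_{20}\le2\eta h,\qquad
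|\phi'(z)-1|\le21\eta\Sigma_{20}<\tfrac12.\label{eq:phi}
\end{equation}
Thus $\phi$ is univalent in $\DD$, and
$D(0,1-2\eta h)\subset\phi(\DD)\subset D(0,1+2\eta h)$. Our two domains are
\[
U=F(\DD),\qquad V=F(\phi(\DD)).
\]
Both lie in $D(0,R)$. Both contain $f(D(0,\frac12))$, and hence $D(0,\frac18)$.

We shall use one estimate on occupation times. Put $v(s)=h^4(h+1-s)^{-6}$. The
Green potential of $v(|z|)$ in $\DD$ is radial and superharmonic, so it is
largest at $0$. As $s\log\frac1s\le1-s$,
\begin{equation}
\sup_{z\in\DD}\E_z\int_0^{\tau_\DD}v(|Z_s|)\,ds
=2\int_0^1v(s)\,s\log\frac1s\,ds\le2\int_0^\infty\frac{x\,dx}{(1+x)^6}\le1.
\label{eq:radial}
\end{equation}

\begin{prop}\label{prop:far}
There is an absolute constant $c>0$ such that
$\PP(\Theta(U,V)>\frac1{16})\ge cNh^2$.
\end{prop}

\begin{proof}
Consider the disjoint closed discs
$Q_j=\overline D((1-\frac{\eta h}4)\zeta_j,\frac{\eta h}8)\subset\DD$, and let $Q$ be
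their union. We claim that $Q$ misses $\phi(\DD)$. Suppose that $\phi(z)\in Q_j$
with $z\in\DD$. Then $|z-\zeta_j|\le3\eta h$ by \eqref{eq:phi}. Hence
$|k_j(z)-1|\le3\eta$ and $|k_j(z)^{20}-1|\le60\eta$. The other terms satisfy
$\sum_{i\ne j}|k_i(z)|^{20}\le2\sum_{l\ge1}(3l)^{-20}$. Altogether
$|\sum_ik_i(z)^{20}-1|\le\frac14$, and so $|\phi(z)|\le1-\frac34\eta h$. But the
points of $Q_j$ have modulus at least $1-\frac38\eta h$. This proves the claim.

Run a Brownian motion $Y$ in $\DD$. From $0$, its mean occupation time of $Q$ is
$\frac1\pi\int_Q\log\frac1{|w|}\,dA(w)\ge cNh^3$. From any point it is at most
$64h^2$, by \eqref{eq:radial} and the bound $\mathbf 1_Q(z)\le64h^2v(|z|)$. By the
strong Markov property, $Y$ started at $0$ hits $Q$ before leaving $\DD$ with
probability at least $cNh$. From $w\in Q$, it then reaches
$\overline D(0,\frac1{20})$ before leaving $\DD$ with probability
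$\log\frac1{|w|}/\log20\ge ch$.

Realize $Z$, up to time $\tau_U$, as the time change of $F(Y)$. With probability at
least $cNh^2$, the path $Z$ visits $F(Q)\subset U\setminus V$ and afterwards visits
$F(\overline D(0,\frac1{20}))\subset D(0,\frac1{16})$, all before $\tau_U$. Since
$|Z_{\tau_V}|\ge\frac18$, we have $\Theta>\frac1{16}$ on this event.
\end{proof}

The two exit laws can be coupled much more cheaply than along one path.

\begin{prop}\label{prop:cheap}
$\dagger$ Let $p\ge\frac12$. If $h|F'(\zeta_j)|\le\ell$ for all $j$, then
$\Lambda_p(U,V)^p\le CNh\ell^p$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $p>\frac12$. Choose $t>t_p$ such that $q':=pt/(p+t)\le q$. Then
$b(t)>1-t+t/p$. The means $I_t(f,s)$ are nondecreasing in $s$, so there are a
bounded $f\in\cU$ and $\varepsilon>0$ such that
\[
I_t(f,1-h)\ge h^{-(1-t+t/p)-\varepsilon}
\]
for infinitely many $h=1/n$. We work along these $n$, and constants may depend
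on $f$.

For an $n$-th root of unity $\zeta$, let $\ell(\zeta)=h|F'(\zeta)|$. By
\eqref{eq:distortion}, $I_t(f,1-h)\le Ch^{1+t}\sum_\zeta\ell(\zeta)^{-t}$. Therefore
\[
h^{2+t/p}\sum_\zeta\ell(\zeta)^{-t}\ge ch^{-\varepsilon}.
\]
By \eqref{eq:koebe}, $ch^2\le\ell(\zeta)\le C$, so these numbers fall into
$O(\log n)$ dyadic classes. Hence we can select $\ell$ and roots
$\zeta_1,\dots,\zeta_N$, depending on $n$, such that $\ell/2<\ell(\zeta_j)\le\ell$ and
$Nh^{2+t/p}\ell^{-t}\to\infty$. Let $U_n,V_n\in\cS(\frac1{16},R)$ be the resulting
domains. Propositions \ref{prop:far} and \ref{prop:cheap} give
\[
\frac{\PP(\Theta(U_n,V_n)>\frac1{16})}{\Lambda_p(U_n,V_n)^{q'}}
\ge\frac{cNh^2}{(Nh\ell^p)^{t/(p+t)}}
=c\big(Nh^{2+t/p}\ell^{-t}\big)^{p/(p+t)}\longrightarrow\infty.
\]
This forces $\Lambda_p(U_n,V_n)\to0$, so $q'$ may be replaced by $q$. By
\eqref{eq:bdg}, both $(\Ts{q})^q$ and $(\Ts{p})^p$ are at least
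$c\,\PP(\Theta>\frac1{16})$, and all the assertions follow.

Let $p\le\frac12$, so that $q>p$. Take $U_n=\DD$ and
$V_n=\DD\setminus[1-\frac1n,1)$, with $n\ge2$. Then
$\varepsilon_n=\PP(\tau_{U_n}\ne\tau_{V_n})\to0$. By \eqref{eq:bdg} and H\"older's
inequality,
\[
\Lambda_p\le\Ts{p}\le C\varepsilon_n^{1/p-1/q}\,\Ts{q}.
\]
As $\Ts{q}$ stays bounded, we get $\Lambda_p\to0$ and $\Ts{q}/\Lambda_p\to\infty$.
Finally $\Ts{p}/\Lambda_p^{q/p}\ge\Lambda_p^{1-q/p}\to\infty$.
\end{proof}

Theorem \ref{thm:brennan} lets us compute the critical exponent up to $p=1$, and
locate it beyond.

\begin{cor}\label{cor:values}
We have
\[
q_p=p\quad\text{for }0<p\le\tfrac12,\qquad
q_p=\frac{2p}{2p+1}\quad\text{for }\tfrac12\le p\le1,
\]
and
\[
\frac{2p}{p+1+\sqrt{p^2+(p-1)^2}}\le q_p\le\frac{2p}{2p+1}\qquad\text{for }p>1.
\]
In particular $q_1=\frac23$ and $0.763<3-\sqrt5\le q_2\le0.8$. Furthermore,
Brennan's conjecture is equivalent to the following statement: for every
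$0<\alpha<\frac23$ and all $0<r<R$, there is $C=C(\alpha,r,R)$ such that
$\Ts{1}\le C\Lambda_1^\alpha$ on $\cS(r,R)$.
\end{cor}

\begin{proof}
The case $p\le\frac12$ was noted above. Let $p>\frac12$. The bound $b(t)\ge t-1$
gives $t_p\le2p/(2p-1)$, that is, $q_p\le2p/(2p+1)$.

For $t\ge2$, the lower bound on $|f'|$ in \eqref{eq:koebe} gives
$b(t)\le b(2)+t-2=t-1$. If $p\le1$, then $2p/(2p-1)\ge2$, so this number is the
zero of $\Psi_p$.

If $p>1$, then $t_p<2$. With $\gamma=1-1/p$, Theorem \ref{thm:brennan} gives
$t_p^2/4\ge b(t_p)=1-\gamma t_p$. Hence
$1/t_p\le\frac12(\gamma+\sqrt{1+\gamma^2})$, which is the stated lower bound.

The last assertion does not use Theorem \ref{thm:brennan}. By Theorem
\ref{thm:main}, the statement about $\Lambda_1$ holds exactly when
$q_1\ge\frac23$, that is, when $t_1\ge2$. Since $\Psi_1=b-1$, this means
$b(2)\le1$, and $b(2)\ge1$ by \eqref{eq:trivial}.
\end{proof}

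\section{Remaining Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:measure}]
It suffices to extract from any subsequence a further one that converges almost
everywhere on the circle. Write $f_n=f_n'(0)g_n$ with $g_n\in\cU$, and let $g_n$
omit a value $a_n$ of modulus $1$. Passing to a subsequence, assume that
$g_n\to g_\infty\in\cU$ locally uniformly and that $a_n\to a_\infty$. Then
$g=g'(0)g_\infty$, and $g_\infty$ omits $a_\infty$ by Hurwitz's theorem.

The maps $\varphi_n=g_n^{[a_n]}$ converge locally uniformly to
$\varphi_\infty=g_\infty^{[a_\infty]}$. They are univalent and bounded by $16$, so
by the area formula their Taylor coefficients satisfy
$\sum_kk|c_k(\varphi_n)|^2\le256$. Thus $\varphi_n\to\varphi_\infty$ in $\HH^2$, and
almost everywhere on the circle along a subsequence. The boundary values of
$\varphi_\infty$ are nonzero almost everywhere. The identity
$g_n=a_n(1-(1/\varphi_n-1)^2)$ now gives the result.
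\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:uniform}]
We combine Baire's theorem with Koebe's root transform, which is also the
building block of conformal snowflakes \cite{BS}.

Let $X$ be the set of univalent maps $F:\DD\to\DD$ with $F(0)=0$, under locally
uniform convergence. Since $X\cup\{0\}$ is compact and metrizable, $X$ is a Baire
space. As $\beta>b(t)$, it is covered by the closed sets
\[
X_k=\{F\in X:\ I_t(F,s)\le k(1-s)^{-\beta}\text{ for all }0\le s<1\},\qquad k\ge1.
\]
So some $X_k$ has an interior point $F_0$. Replacing $F_0(z)$ by $F_0(\lambda z)$
with $\lambda<1$ close to $1$, we may assume that $F_0'$ is bounded.

Let $F\in X$ satisfy $F'(0)\ge c_0:=1/300$. The Schwarz lemma and \eqref{eq:koebe}
give $c_0/4\le|F(z)/z|\le1$. The branches of $\log(F(z)/z)$ that are real at $0$ are
therefore locally bounded, uniformly in $F$. Consequently the root transforms
\[
F_m(z)=z\big(F(z^m)/z^m\big)^{1/m}\in X
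\]
tend to the identity as $m\to\infty$, locally uniformly in $z$ and uniformly in
$F$. Fix $m$ such that $F_0\circ F_m\in X_k$ for all these $F$. We have
\[
|F_m'(z)|=|F'(z^m)|\,\big|F(z^m)/z^m\big|^{1/m-1}\le\frac4{c_0}|F'(z^m)|.
\]
It follows that
\[
I_t(F,s^m)\le CI_t(F_0\circ F_m,s)\le C(1-s)^{-\beta}\le Cm^\beta(1-s^m)^{-\beta}.
\]
This is the desired bound for every $F\in X$ with $|F'(0)|\ge c_0$.

Finally let $f\in\cU$ omit $a_1$ and $a_2$, where $|a_1|=1$ and $|a_2|=2$. By
\eqref{eq:root}, the bound just proved applies to $(f^{[a_i]}-\frac12)/17$. At each
$z\in\DD$, one of the numbers $|f(z)-a_i|$ is at least $\frac12$. Hence
\eqref{eq:root} also gives
\[
|f'|^{-t}\le C\big(|(f^{[a_1]})'|^{-t}+|(f^{[a_2]})'|^{-t}\big),
\]
and the lemma follows by integration.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cheap}]
Let $\widetilde F=F\circ\phi$. By \eqref{eq:distortion} and \eqref{eq:phi}, on
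$\overline\DD$,
\[
|\widetilde F-F|\le Ch|F'|\,\Sigma_{20},\qquad
|\widetilde F'-F'|\le C|F'|\,\Sigma_{20}.
\]
By \eqref{eq:distortion} and \eqref{eq:k}, $h|F'|\le C\ell|k_j|^{-6}$ for every $j$.
Using this term by term, we get
\[
|\widetilde F-F|\le C\ell\,\Sigma_{14},\qquad
\big||\widetilde F'|^2-|F'|^2\big|\le C\ell^2h^{-2}\,\Sigma_8.
\]

We use the conformal coupling of \cite{BBH}. Let $Y$ be a Brownian motion from
$0$, with exit time $\tau$ from $\DD$. By conformal invariance, the pairs
\[
\Big(F(Y_\tau),\int_0^\tau|F'(Y_s)|^2ds\Big),\qquad
\Big(\widetilde F(Y_\tau),\int_0^\tau|\widetilde F'(Y_s)|^2ds\Big)
\]
have laws $\mu_U$ and $\mu_V$. Put $L_j=h^{-2}\int_0^\tau|k_j(Y_s)|^8\,ds$ and
$L=\sum_jL_j$. Then
\begin{equation}
\Lambda_p(U,V)^p\le C\ell^p\Big(\E\big(\Sigma_{14}(Y_\tau)^p\big)+\E(L^{p/2})\Big).
\label{eq:twoterms}
\end{equation}
We show that each expectation is at most $CNh$.

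For the first, $p\ge\frac12$ and $\Sigma_{14}\le2$ give
$\Sigma_{14}^p\le C\Sigma_{14}^{1/2}\le C\Sigma_7$. By \eqref{eq:k}, the mean of
$|k_j|^7$ over the circle is at most $Ch$, as required.

For the second, let $|\zeta|=1$ and $s>0$, and let $O(\zeta,s)$ be the time that $Y$
spends in $D(\zeta,s)$ before $\tau$. The path meets $\overline D(\zeta,s)$ before
$\tau$ with probability at most $Cs$. Indeed, the harmonic measure of the arc
$\partial\DD\cap D(\zeta,2s)$ is bounded below on $\DD\cap\overline D(\zeta,s)$ and is
at most $Cs$ at the origin. For $w\in\DD\cap D(\zeta,s)$ we also have
$G_\DD(z,w)\le\log(1+2s/|z-w|)$, whence $\sup_z\E_zO(\zeta,s)\le Cs^2$. The strong
Markov property and Jensen's inequality give
\[
\E\big(O(\zeta,s)^\gamma\big)\le Cs^{1+2\gamma},\qquad0<\gamma\le1.
\]
By \eqref{eq:k}, $L_j\le Ch^{-2}\sum_{i\ge0}2^{-8i}O(\zeta_j,2^ih)$. For
$\gamma\in\{\frac14,1\}$, subadditivity of $x\mapsto x^\gamma$ yields
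\[
\E(L^\gamma)\le\sum_{j=1}^N\E(L_j^\gamma)\le CNh\sum_{i\ge0}2^{(1-6\gamma)i}\le CNh.
\]

Next, \eqref{eq:k} and $\Sigma_2\le2$ give $h^{-2}\Sigma_8(z)\le2v(|z|)$. Hence
$\sup_z\E_zL\le2$ by \eqref{eq:radial}. For an integer $m\ge1$, write $L^m$ as an
integral over ordered times and apply the Markov property repeatedly. This is
Kac's moment formula \cite{FP}, and it gives
\[
\E(L^m)\le m!\,\big(\sup_z\E_zL\big)^{m-1}\,\E(L)\le C_mNh.
\]
Choose $m\ge p/2$. Since $p/2\ge\frac14$, we have $L^{p/2}\le L^{1/4}+L^m$. Thus
$\E(L^{p/2})\le CNh$, and \eqref{eq:twoterms} finishes the proof.
\end{proof}

\section{Conclusion and further directions}

It is observed in \cite{Bou} that, for a given coupling, the exit positions may
coincide while the exit times differ. Our results show that space does control
time once the couplings are optimized. The spatial, space-time and same-path
costs define one topology on $\cD_p$ modulo polar sets, and on $\cS_p$ it is the
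$\HH^p$ topology of the Riemann maps. For $p<\frac12$ the three costs are
comparable on $\cS$. On the classes $\cS(r,R)$, the supremum of the exponents
$\alpha$ for which $\Ts{p}\le C\Lambda_p^\alpha$ is $q_p/p$, and it is unchanged
when $\Lambda_p$ is replaced by $W_p$. Three questions remain.

\subsubsection*{The endpoint}

For $p\ge\frac12$, Theorem \ref{thm:main} does not decide the case $q=q_p$. For
example, we have neither proved nor disproved that
$\Ts{1}\le C\Lambda_1^{2/3}$ on $\cS(r,R)$.

\subsubsection*{The value of $q_p$ for $p>1$}

Here our formula is exact, but it involves $B$ at a point of $(-2,0)$, so
Corollary \ref{cor:values} gives only bounds on its numerical value. Conversely,
any stability estimate for $\Lambda_p$ obtained by other means gives an upper
bound for the spectrum through Theorem \ref{thm:main}(b).

\subsubsection*{The cost of the time coordinate}

By \eqref{eq:chain} and \eqref{eq:holder}, we have
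$W_p\le\Lambda_p\le CW_p^\alpha$ on $\cS(r,R)$ for every $0<\alpha<q_p/p$. We do not
claim that this last exponent is optimal, since a coupling other than the
same-path one may do better.

\end{document}
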